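# Large Deviations of Nonparametric Bayes Risk Estimates: Averaging the Conditional Risk Versus Counting Errors

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The Bayes risk can be estimated from density estimates by averaging the estimated conditional risk, as proposed by Chen and Fu, or by counting leave-one-out errors. The probabilities that these estimates miss the Bayes risk by a fixed amount are compared for two classes with arbitrary densities, the (0,1)-loss, and Parzen density estimates. If the Bayes risk lies strictly between 0 and 1/2, the averaged estimate attains the best exponent available to any universally consistent estimate, throughout an explicit interval that does not depend on the kernel. For sufficiently smooth, rapidly decaying kernels, error counting can be far worse. With Gaussian classes of equal priors and covariance, its exponent for an overestimate of size ε is of order ε³ instead of ε², and the constant is found. If the classes are tied on a set of probability τ, this exponent is zero for all ε < τ/2. If the kernel is also positive definite, the probability that every sample is misclassified decays, along even sample sizes, at exactly the Bhattacharyya rate.**

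## I. Introduction

CONSIDER a measurement $X\in\mathbb R^d$ whose class $Y\in\{+1,-1\}$ has prior probabilities $\eta_\pm$ and conditional densities $f_\pm$. Write $g(x,y)=g_y(x)=\eta_yf_y(x)$. Under the (0,1)-loss the Bayes risk is

$$R_B=\int\min(g_+,g_-)\,dx .$$

Given $n$ independent labeled samples, one may leave out each sample in turn and estimate the densities from the others. There are then two ways to estimate $R_B$. One is the fraction $\hat R_E$ of samples that are misclassified. The other is the average $\hat R_n^0$ of the estimated conditional Bayes risks at the samples. Chen and Fu [1] established the consistency of $\hat R_n^0$ for consistent density estimators, and suggested that its smoothness should make it converge faster than $\hat R_E$.

The variance advantage of conditional risks when the posterior probabilities are known goes back to Fukunaga and Kessell [2]. Lugosi and Pawlak [3] obtained distribution-free concentration bounds for estimated posteriors; see also [4, ch. 31]. For leave-one-out counting with kernel rules there are mean-square bounds [5], and counting is known to fail for a majority vote on an evenly split sample [4, ch. 24], [6]. Large deviations have been studied for the kernel density estimate itself [7], [8] and for partitions with a growing number of cells [9]. To our knowledge, sharp exponents have not been found for either risk estimate.

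This paper asks how likely each estimate is to miss $R_B$ by a fixed amount, and whether any other estimate could do better. The best possible exponent is computed in Section III. Section IV shows that $\hat R_n^0$, built from Parzen estimates, attains it on an interval about $R_B$. Section V shows that, with a smooth kernel, the failure of the evenly split vote can occur simultaneously throughout a tied region at no exponential cost. This determines the upper tail of $\hat R_E$ near $R_B$ when ties or near ties are sufficiently frequent. No smoothness of $f_\pm$ is assumed.

## II. Risk Estimates with Kernel Density Estimation

For a nonnegative integrable function $q$ on $\mathbb R^d\times\{\pm1\}$, put

$$\bar q=q_++q_-,\qquad \gamma_q=\min(q_+,q_-)/\bar q,\qquad R(q)=\int\gamma_q\bar q ,$$

with $\gamma_q=1/2$ where $\bar q=0$. Integrals include a sum over $y$ when appropriate, and $\|\cdot\|$ is the $L^1$ norm. Thus $R_B=R(g)$ and $|R(q)-R(q')|\le\|q-q'\|$. Fix a Bayes rule $a(x)\in\{\pm1\}$, and let

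$$L=\log(g_+/g_-),\qquad \theta=|g_+-g_-|/\bar g ,$$

both taken to be zero where $\bar g=0$.

The following is assumed throughout.

**(K1)** The kernel $K$ is a probability density, continuous almost everywhere, with $K(u)\le C(1+|u|)^{-d-1}$. The nonrandom bandwidth $h=h_n$, common to both classes, satisfies $h\to0$ and $nh^d\to\infty$.

With $K_h(x)=h^{-d}K(x/h)$, the Parzen estimate of $g$ is

$$\hat g(x,y)=\frac1n\sum_{l:\,Y_l=y}K_h(x-X_l).$$

Let $\hat g^{(i)}$ be the same expression without the term $l=i$. The estimate of [1] and its integrated version are

$$\hat R_n^0=\frac1n\sum_{i=1}^n\gamma_{\hat g^{(i)}}(X_i),\qquad \tilde R_n=R(\hat g).$$

To form $\hat R_E$, sample $i$ is assigned to the class $y$ that maximizes $\hat g^{(i)}(X_i,y)$. Ties are broken in any way that does not use $Y_i$.

Let $D(q\|p)=\int q\log(q/p)$ and $H(q,p)^2=\int(\sqrt q-\sqrt p)^2$. We use $H^2\le\|q-p\|$ and, for probability densities, $H^2\le D$, Pinsker's inequality, the chain rule, and data processing. We also use, for bounded $\psi$,

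$$\int\psi q\le D(q\|p)+\log\int e^\psi p. \tag{1}$$

## III. The Best Attainable Exponent

For real $\lambda$ define

$$\ell_\lambda(x,y)=\begin{cases}\dfrac12-\dfrac{yL(x)}{2\lambda},&\text{if }|L(x)|<\lambda,\\[2mm] 1\{y\ne a(x)\},&\text{otherwise.}\end{cases}$$

The two values $\ell_\lambda(x,\pm1)$ are nonnegative and sum to one, so $\ell_\lambda$ is the loss of a randomized rule. Put

$$\Lambda(\lambda)=\log\int ge^{\lambda\ell_\lambda},\qquad g^\lambda=ge^{\lambda\ell_\lambda-\Lambda(\lambda)},\qquad r_\lambda=R(g^\lambda),$$

$$I(r)=\sup_\lambda\{\lambda r-\Lambda(\lambda)\}.$$

Explicitly,

$$e^{\Lambda(\lambda)}=\int_{|L|<\lambda}2e^{\lambda/2}\sqrt{g_+g_-}+\int_{|L|\ge\lambda}\big[\max(g_+,g_-)+e^\lambda\min(g_+,g_-)\big]. \tag{2}$$

*Lemma 1:* Let $q$ be a probability density. If $\lambda\ge0$, let $q^*=q$. If $\lambda<0$, obtain $q^*$ by exchanging $q_+(x)$ and $q_-(x)$ wherever $q(x,a(x))<q(x,-a(x))$. Then

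$$D(q^*\|g^\lambda)\le D(q\|g)-\lambda R(q)+\Lambda(\lambda), \tag{3}$$

and both sides vanish for $q=g^\lambda$.

*Proof:* The left side equals $D(q^*\|g)-\lambda\int\ell_\lambda q^*+\Lambda(\lambda)$. For $\lambda\ge0$, use $\int\ell_\lambda q\ge R(q)$. For $\lambda<0$, we have $\int\ell_\lambda q^*=R(q)$. Also $D(q^*\|g)\le D(q\|g)$, because the exchange pairs the larger of $q_\pm$ with the larger of $g_\pm$.

For $q=g^\lambda$, the two classes have equal weight where $|L|<\lambda$, and $a(x)$ remains a Bayes decision elsewhere. Hence $q^*=q$ and $\int\ell_\lambda q=R(q)$. ∎

Applying (3) to $q=g^\lambda$ with every value of the parameter gives

$$I(r_\lambda)=\lambda r_\lambda-\Lambda(\lambda)=D(g^\lambda\|g). \tag{4}$$

It also shows that $r_\lambda$ is a subgradient of $\Lambda$ at $\lambda$. Thus $r_\lambda$ is nondecreasing, and $\Lambda(\lambda)\ge\lambda R_B$ because $r_0=R_B$. By dominated convergence, $r_\lambda$ is continuous.

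Suppose $0<R_B<1/2$. For $\lambda<0$, $r_\lambda=R_Be^\lambda/(1-R_B+R_Be^\lambda)$. For $\lambda>0$,

$$1-2r_\lambda=e^{-\Lambda(\lambda)}\int\big[\max(g_+,g_-)-e^\lambda\min(g_+,g_-)\big]^+\le e^{-\lambda R_B}(1-2R_B).$$

Hence $r_{-\lambda}<R_B<r_\lambda$ for $\lambda>0$, and $r_\lambda$ takes every value in $(0,1/2)$. On that interval $I$ is finite and convex, and so continuous.

The next theorem is Bahadur's change-of-measure bound [10] in the present setting.

*Theorem 1:* Let $T_n$ be an estimate that converges in probability to $R(q)$ under every density $q$, and let $0<R_B<1/2$. Then, for $R_B<r<1/2$,

$$\liminf_{n\to\infty} n^{-1}\log\Pr\{T_n\ge r\}\ge-I(r).$$

The same bound holds for $\Pr\{T_n\le r\}$ when $0<r<R_B$.

*Proof:* Choose $\lambda$ with $r<r_\lambda<1/2$, and let $\zeta>0$. Consider the event that $T_n\ge r$ and $\sum_i\log(g^\lambda/g)(X_i,Y_i)\le n(I(r_\lambda)+\zeta)$. By (4), its probability under $g^\lambda$ tends to one. Its probability under $g$ is therefore at least $(1-o(1))e^{-n(I(r_\lambda)+\zeta)}$. Let $\zeta\downarrow0$ and $r_\lambda\downarrow r$. The lower tail is treated in the same way. ∎

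The inequality between arithmetic and geometric means, applied in (2), gives

$$\Lambda(\lambda)\le\log(1-R_B+R_Be^\lambda), \tag{5}$$

strictly if $\Pr\{|L(X)|<\lambda\}>0$. The right side belongs to the error count of the true Bayes rule. Thus, if posteriors arbitrarily close to $1/2$ occur with positive probability, $I$ is strictly larger on $(R_B,1/2)$ than the exponent of even that ideal count.

## IV. Asymptotic Properties of $\hat R_n^0$

The sample is first replaced by its frequencies on $o(n)$ cells, as in [9]. Choose $t_n\to0$ and $b_n\to\infty$ with $(b_n/t_n)^d=o(nh^d)$. Let $B_n$ be the union of the grid cubes of diameter $t_nh$ that meet $[-b_n,b_n]^d$. Its volume is $o(nh^d)$. Split each cube according to the value of $a(x)$, and call the pieces inner cells. The complement of $B_n$ is one further cell.

For each cell $C$ and class $y$, let $\nu$ be the multiple of $g$ on $C\times\{y\}$ whose mass is the empirical frequency of that set. Fix $c>0$ and put

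$$\mathcal E_n=\{D(\nu\|g)\le c\}.$$

There are $M_n=o(n)$ sets $C\times\{y\}$, and hence at most $\binom{n+M_n}{M_n}=e^{o(n)}$ frequency vectors. Each has probability at most $e^{-nD(\nu\|g)}$. Therefore

$$\Pr\{\mathcal E_n^c\}\le e^{-nc+o(n)}. \tag{6}$$

In statements made on $\mathcal E_n$, all $o(1)$ terms are uniform over the samples in that event.

We also need a form of uniform integrability. If $0\le\phi\le1$ and $D(q\|p)\le c$, then (1) with $\psi=t\phi$ gives $\int\phi q\le(c+e^t\int\phi p)/t$ for all $t>0$. So, even when $\phi$, $p$, and $q$ vary with $n$,

$$\int\phi p\to0\quad\text{implies}\quad\int\phi q\to0. \tag{7}$$

*Lemma 2:* On $\mathcal E_n$ the following hold.

i) The fraction of samples outside $B_n$ is $o(1)$, and $\|\hat g-K_h*\nu\|=o(1)$.

ii) Select any occupied inner cells and one sample $X_i$ in each. Let $m(x,y)=\hat g^{(i)}(X_i,y)$ on the cell of a selected $X_i$, and $m=\hat g$ elsewhere. Then $\|m-\hat g\|=o(1)$.

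iii) Let $\nu_h(x,u,y)=\nu(x-hu,y)K(u)$. There is a probability density $\pi(x,u,y)$ with

$$D(\pi\|g\otimes K)\le c,\qquad\|\pi-\nu_h\|=o(1).$$

Its $(x,y)$-marginal $q$ satisfies $D(q\|g)\le c$ and $\|q-\hat g\|=o(1)$.

*Proof:* Put $K^\#(u)=\sup_{|v|\le t_n}|K(u+v)-K(u)|$. By (K1) and dominated convergence, $\int K^\#\to0$.

The first part of i) follows from (7). For the second, couple the empirical distribution with $\nu$ so that the cell and the class agree. Moving a point within an inner cell changes its kernel by at most $\int K^\#$ in $L^1$.

For ii), if $x$ is in the cell of $X_i$, then

$$\sum_y|\hat g^{(i)}(X_i,y)-\hat g(x,y)|\le\frac{K(0)}{nh^d}+\frac1n\sum_lK_h^\#(x-X_l).$$

The integral of the right side over $B_n$ tends to zero.

For iii), put $p=g\otimes K$ and $p_h(x,u,y)=g(x-hu,y)K(u)$. Then $D(\nu_h\|p_h)=D(\nu\|g)\le c$, and $\|p_h-p\|\to0$ by continuity of translation. Consider the random map that keeps a point with probability $\min(1,p/p_h)$ and otherwise redraws it from the density proportional to $(p-p_h)^+$. It carries $p_h$ to $p$. Let $\pi$ be the image of $\nu_h$.

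Data processing gives $D(\pi\|p)\le c$. The probability of redrawing tends to zero under $p_h$, and hence under $\nu_h$ by (7). Finally, the $(x,y)$-marginal of $\nu_h$ is $K_h*\nu$, so i) gives the last assertion. ∎

Lemmas 1 and 2 will suffice for $\tilde R_n$. The estimate $\hat R_n^0$ is more delicate, because it averages over the samples rather than over $\hat g$. In a large deviation the samples may cluster on the scale $h$, and the two averages then differ. The next lemma shows that the difference is of second order, with a universal constant.

*Lemma 3:* Let $m,q$ be nonnegative integrable functions on $\mathbb R^d\times\{\pm1\}$, and let $v$ be one on $\mathbb R^d$. If $H(m,q)\le\varepsilon$ and $H(v,\bar q)\le\varepsilon$, then

$$\int|\gamma_m-\gamma_q|\,|v-\bar m|\le\tfrac92\varepsilon^2 .$$

*Proof:* Fix $x$. Let the plane vectors $(\sqrt{m_+},\sqrt{m_-})$ and $(\sqrt{q_+},\sqrt{q_-})$ have lengths $s,t$, polar angles $\phi,\phi'$, and distance $z$. Put $\Delta=|\gamma_m-\gamma_q|\le1/2$. Since

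$$\Delta\le|\sin^2\phi-\sin^2\phi'|\le|\sin(\phi-\phi')|,$$

we have $\max(s,t)\Delta\le z$. This also holds if one vector is zero. With $w=|\sqrt v-t|$, and using $|s-t|\le z$,

$$|v-\bar m|\le|v-t^2|+|t^2-s^2|\le2tw+w^2+2\max(s,t)z .$$

Hence $\Delta|v-\bar m|\le2zw+w^2/2+2z^2$. Integrate and apply the Cauchy–Schwarz inequality. ∎

*Theorem 2:* For every $g$, every $r$, and $|\lambda|\le1/5$,

$$\limsup_{n\to\infty}n^{-1}\log\Pr\{\lambda\hat R_n^0\ge\lambda r\}\le-[\lambda r-\Lambda(\lambda)].$$

For $\tilde R_n$ the same bound holds for all real $\lambda$.

*Proof:* We may assume that $\lambda r-\Lambda(\lambda)>0$ and take any smaller $c>0$. By (6), it is enough to show that on $\mathcal E_n$, $\lambda$ times the estimate is at most $c+\Lambda(\lambda)+o(1)$.

Take $\pi$ and $q$ from Lemma 2, and put

$$\delta=c-\lambda R(q)+\Lambda(\lambda).$$

This quantity is bounded, and it is nonnegative by (3). Since $\tilde R_n=R(q)+o(1)$, the assertion for $\tilde R_n$ follows.

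For $\hat R_n^0$, select in each occupied inner cell a sample that maximizes $\lambda\gamma_{\hat g^{(i)}}(X_i)$, and form $m$ as in Lemma 2. Then

$$\lambda\hat R_n^0\le\lambda\int\gamma_m\bar\nu+o(1),\qquad\|m-q\|=o(1). \tag{8}$$

Obtain $\pi^*$ and $m^*$ by exchanging the classes at the same points $x$ as in passing from $q$ to $q^*$. By the chain rule, $D(\pi\|g\otimes K)=D(q\|g)+\Xi$, where $\Xi$ is the mean divergence of the conditional law of $u$ from $K$. The exchange does not alter $\Xi$. Therefore (3) gives

$$D(\pi^*\|g^\lambda\otimes K)=D(q^*\|g^\lambda)+\Xi\le\delta. \tag{9}$$

Two consequences of (9) are needed. The $(x,y)$-marginals give

$$H(m^*,g^\lambda)\le\sqrt\delta+o(1).$$

Next consider the law of $x-hu$. Under $\pi^*$ it is within $o(1)$ of $\bar\nu$ in $L^1$, and under $g^\lambda\otimes K$ it is within $o(1)$ of $\bar g^\lambda$. Hence

$$H(\bar\nu,\bar g^\lambda)\le\sqrt\delta+o(1).$$

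Write $\gamma=\gamma_{g^\lambda}$. Then

$$\int\gamma_m\bar\nu-R(m)=\int(\gamma_m-\gamma)(\bar\nu-\bar m)+\int\gamma(\bar\nu-\bar m).$$

The exchange leaves $\gamma_m$ and $\bar m$ unchanged. So Lemma 3 bounds the first integral on the right by $\frac92\delta+o(1)$ in absolute value. By Lemma 2, the second equals

$$\int\Big[\gamma(x)-\int\gamma(x+hu)K(u)\,du\Big]\bar\nu(x)\,dx+o(1).$$

Since $\gamma$ is a fixed bounded function, the bracket tends to zero in $L^1(\bar g\,dx)$. By (7) this term is $o(1)$.

Combining these bounds with (8),

$$\lambda\hat R_n^0\le\lambda R(q)+\tfrac92|\lambda|\delta+o(1)=c+\Lambda(\lambda)-\big(1-\tfrac92|\lambda|\big)\delta+o(1).$$

The term subtracted is nonnegative for $|\lambda|\le1/5$. ∎

*Corollary 1:* For every $g$ and $0<\varepsilon\le1/20$,

$$\Pr\{|\hat R_n^0-R_B|\ge\varepsilon\}\le e^{-2n\varepsilon^2+o(n)}. \tag{10}$$

If $0<R_B<1/2$, $r_{-1/5}\le r\le r_{1/5}$, and $r<1/2$, then

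$$\lim_{n\to\infty}n^{-1}\log\Pr\{\hat R_n^0\ge r\}=-I(r)\quad\text{for }r>R_B,$$

$$\lim_{n\to\infty}n^{-1}\log\Pr\{\hat R_n^0\le r\}=-I(r)\quad\text{for }r<R_B.$$

For $\tilde R_n$ these limits hold throughout $0<r<1/2$.

*Proof:* By (5) and Hoeffding's lemma, $\Lambda(\lambda)\le\lambda R_B+\lambda^2/8$. Theorem 2 with $\lambda=\pm4\varepsilon$ gives (10) for both estimates. Thus both are consistent under every density, and Theorem 1 applies to them. The matching upper bounds follow from Theorem 2 and (4), with $\lambda$ chosen so that $r_\lambda=r$. ∎

Some restriction on $r$ is necessary for $\hat R_n^0$, as Example 2 will show.

## V. Asymptotic Properties of the Error Count

Let $S(x)=\sum_lY_lK((x-X_l)/h)$. Sample $i$ is misclassified if $Y_iS(X_i)<K(0)$, and correctly classified if $Y_iS(X_i)>K(0)$. So in a region where $|S|<K(0)$, every sample is an error.

In a tied region the usual size of $S$ is $\sqrt{nh^d}$, which tends to infinity. We show that $S$ can nevertheless be held below $K(0)$ at subexponential cost under the following condition.

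**(K2)** $K$ is continuous, $K(0)>0$, and $K$ belongs to the Sobolev space $W^{s,2}(\mathbb R^d)$ for some $s>d/2$. Moreover, $n\sup_{|u|\ge\rho/h}K(u)\to0$ for every $\rho>0$.

This covers every compactly supported $C^d$ kernel with $K(0)>0$. It also covers the Gaussian kernel when $h=O(n^{-b})$ for some $b>0$.

We use a theorem of Birman and Solomjak [11]: for $s>d/2$, the unit ball of $W^{s,2}([0,1]^d)$ can be covered by $\exp(C\varepsilon^{-d/s})$ sets of diameter $\varepsilon$ in the supremum norm. The pigeonhole step below is in the spirit of Beck [12]. The existence of signs that make kernel sums small has been studied in discrepancy theory [13]; here a bound on their probability is required.

*Lemma 4:* Assume (K2), and let $A$ be compact. Let $X'_l$ be i.i.d. points and $Y'_l$ independent fair signs, independent of the points. Uniformly over even $N\le n$,

$$\Pr\Big\{\sup_{x\in A}\Big|\sum_{l\le N}Y'_lK\Big(\frac{x-X'_l}h\Big)\Big|\le\frac{K(0)}2\Big\}\ge e^{-o(n)}.$$

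*Proof:* Put $U(u)=\sum_{l\le N/2}Y'_lK(u-X'_l/h)$. By symmetry the full sum, as a function of $u=x/h$, is distributed as $U-U'$, where $U'$ is an independent copy of $U$.

Use the Sobolev–Slobodeckij norm $\|\cdot\|_s$. It is a translation-invariant Hilbert norm, and its square is superadditive over disjoint cubes. Thus $E\|U\|_s^2=(N/2)\|K\|_s^2$, and with probability at least $1/2$,

$$\|U\|_s^2\le n\|K\|_s^2. \tag{11}$$

Cover $A/h$ by $V=O(h^{-d})=o(n)$ unit grid cubes. Let $k_j$ be the least positive integer that bounds the norm of $U$ on cube $j$. Under (11), $\sum k_j^2\le C_1n$, and so $\sum k_j\le\sqrt{C_1nV}$. There are therefore at most $2^{\sqrt{C_1nV}}=e^{o(n)}$ possible vectors $(k_j)$.

For each such vector, [11] covers the possible restrictions of $U$ to $A/h$ by sets of diameter $K(0)/2$. By Hölder's inequality, the logarithm of the number of sets is at most

$$C_2\sum_jk_j^{d/s}\le C_2V^{1-d/(2s)}(C_1n)^{d/(2s)}=o(n).$$

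So the functions satisfying (11) can be partitioned into $\mathcal N=e^{o(n)}$ classes of diameter at most $K(0)/2$ on $A/h$. By the Cauchy–Schwarz inequality, $U$ and $U'$ fall in the same class with probability at least $1/(4\mathcal N)$. ∎

For a Borel set $A$, define

$$w(A)=\int_A2\sqrt{g_+g_-},\qquad Z(A)=w(A)+\Pr\{X\notin A\},$$

$$r(A)=\frac1{Z(A)}\Big[w(A)+\int_{A^c}\min(g_+,g_-)\Big].$$

*Theorem 3:* Assume (K2). If $w(A)>0$ and $0<r<r(A)$, then

$$\liminf_{n\to\infty}n^{-1}\log\Pr\{\hat R_E\ge r\}\ge\log Z(A).$$

*Proof:* By approximating $A$ from within, we may assume that it is compact and that $\Pr\{X\notin A\}>0$. Let $O$ be the set of points at distance at least $\rho$ from $A$. Put $w=w(A)$ and $p=\Pr\{X\in O\}$. For all small $\rho$ we have $p>0$ and

$$r':=\frac{w+\int_O\min(g_+,g_-)}{w+p}>r.$$

Let $N$ be the largest even integer not exceeding $nw/(w+p)$. Let $G$ be the event that exactly $N$ samples lie in $A$, that the rest lie in $O$, and that the part of $S$ due to the samples in $A$ is at most $K(0)/2$ in absolute value on $A$.

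The last condition defines a set $F\subset(A\times\{\pm1\})^N$ that is invariant under reversal of all labels. Averaging over this reversal, and comparing the arithmetic with the geometric mean,

$$\int_F\prod_{l\le N}g(x_l,y_l)\ge\int_F\prod_{l\le N}\sqrt{g_+(x_l)g_-(x_l)}\ge w^Ne^{-o(n)}. \tag{12}$$

The second inequality is Lemma 4. Consequently,

$$\Pr\{G\}\ge\binom nNp^{n-N}w^Ne^{-o(n)}=(w+p)^ne^{-o(n)}.$$

By (K2), the samples in $O$ contribute $o(1)$ to $S$ on $A$. Hence, on $G$ and for large $n$, all $N$ samples in $A$ are misclassified.

Given $G$ and the samples in $A$, the other samples are i.i.d. with density $g1_O/p$. The decision on a sample does not use its own label, so each is misclassified with probability at least $p^{-1}\int_O\min(g_+,g_-)$. Thus $E[\hat R_E\mid G]\ge r'-o(1)$. Since $\hat R_E\le1$, it follows that $\Pr\{\hat R_E\ge r\mid G\}\ge r'-r-o(1)$.

The lower limit is therefore at least $\log(w+p)$. Now let $\rho\downarrow0$. ∎

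For a bound in the other direction, define

$$J(\varepsilon)=\inf\Big\{\frac12\int_A\theta^2\bar g:\ \Pr\{X\in A\}\ge2\varepsilon\Big\},\qquad\inf\emptyset=\infty .$$

*Theorem 4:* If $0<c<J(\varepsilon)$, then

$$\Pr\{\hat R_E\ge R_B+\varepsilon+2\sqrt c\}\le e^{-nc+o(n)}.$$

*Proof:* We work on $\mathcal E_n$. Let $A$ be the union of the inner cells that contain a sample with

$$\hat g^{(i)}(X_i,a(X_i))\le\hat g^{(i)}(X_i,-a(X_i)).$$

Select one such sample in each of these cells, and take $m$ and $q$ from Lemma 2. Put $\psi(x,y)=-y\,a(x)\theta(x)1_A(x)$. Since $a$ is constant on inner cells, $\int\psi m\ge0$. Hence $\int\psi q\ge-o(1)$. Also

$$\int e^\psi g=1-\int_A(1-\cosh\theta+\theta\sinh\theta)\bar g\le1-\frac12\int_A\theta^2\bar g .$$

By (1), $\frac12\int_A\theta^2\bar g\le c+o(1)$. For large $n$ it follows that $\int_A\bar g<2\varepsilon$ and $\int_A\theta\bar g\le\sqrt{2c}+o(1)$.

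Every misclassified sample in $B_n$ lies in

$$F=\{(x,y):x\in B_n,\ y\ne a(x)\}\cup(A\times\{\pm1\}),$$

and the empirical frequency of $F$ is $\int_F\nu$. By Pinsker's inequality,

$$\begin{aligned}\hat R_E&\le\int_Fg+\sqrt{c/2}+o(1)\\&\le R_B+\frac12\int_A(1+\theta)\bar g+\sqrt{c/2}+o(1)\\&\le R_B+\varepsilon+\sqrt{2c}+o(1).\end{aligned}$$

The result follows from (6). ∎

Let $\underline E(\varepsilon)$ and $\overline E(\varepsilon)$ be the lower and upper limits of $-n^{-1}\log\Pr\{\hat R_E\ge R_B+\varepsilon\}$.

*Corollary 2:* Assume (K2).

i) Let $\tau=\Pr\{\theta(X)=0\}$. Then $\overline E(\varepsilon)=0$ for $0<\varepsilon<\tau/2$, and $\underline E(\varepsilon)>0$ for $\varepsilon>\tau/2$.

ii) Suppose that $\Pr\{\theta(X)\le t\}\sim\kappa t^\alpha$ as $t\downarrow0$, where $\kappa>0$ and $0<\alpha<2$. Then, as $\varepsilon\downarrow0$,

$$\underline E(\varepsilon)\sim\overline E(\varepsilon)\sim\frac{\alpha}{2(\alpha+2)}\,\kappa^{-2/\alpha}(2\varepsilon)^{1+2/\alpha}=o(\varepsilon^2). \tag{13}$$

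*Proof:* For i), the set $A=\{\theta=0\}$ has $w(A)=\tau$, $Z(A)=1$, and $r(A)=R_B+\tau/2$. Theorem 3 gives the first assertion. If $\tau/2<\varepsilon'<\varepsilon$, then $J(\varepsilon')>0$, and Theorem 4 with $\varepsilon'$ and a small $c$ gives the second.

For ii), note that $X$ has no atoms. So $J(\varepsilon)$ is attained by a set $A_\varepsilon$ of probability $2\varepsilon$ on which $\theta$ is smallest. The $u$-quantile of $\theta(X)$ is asymptotic to $(u/\kappa)^{1/\alpha}$. Integrating half its square over $(0,2\varepsilon)$ shows that $J(\varepsilon)$ is asymptotic to the expression in (13).

As $\varepsilon\downarrow0$, $\theta$ tends to zero uniformly on $A_\varepsilon$. Since $2\sqrt{g_+g_-}=\bar g\sqrt{1-\theta^2}$, we get $-\log Z(A_\varepsilon)\sim J(\varepsilon)$. Once $\theta\le4/5$ on $A_\varepsilon$, we also have

$$r(A_\varepsilon)\ge R_B+\int_{A_\varepsilon}\Big(\sqrt{1-\theta^2}-\frac{1-\theta}2\Big)\bar g\ge R_B+\varepsilon .$$

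Fix $0<\zeta<1$. Theorem 3 applied to $A_{(1+\zeta)\varepsilon}$ gives $\overline E(\varepsilon)\le(1+o(1))J((1+\zeta)\varepsilon)$.

Next apply Theorem 4 with $(1-\zeta)\varepsilon$ in place of $\varepsilon$ and $c=(1-\zeta)J((1-\zeta)\varepsilon)$. Since $\alpha<2$, we have $2\sqrt c=o(\varepsilon)$. Hence $\underline E(\varepsilon)\ge c$ for small $\varepsilon$. Letting $\zeta\downarrow0$ completes the proof. ∎

At the far end of the range, the exponent is the Bhattacharyya distance.

*Theorem 5:* Assume (K2), and suppose that the Fourier transform $\hat K$ is nonnegative. Then, as $n\to\infty$ through even values,

$$\Pr\{\hat R_E=1\}^{1/n}\to2\sqrt{\eta_+\eta_-}\int\sqrt{f_+f_-}\,dx .$$

*Proof:* For the lower bound, use (12) with $N=n$ and with $A$ a large ball.

For the upper bound, suppose that $\hat R_E=1$. Then $\sum_iY_iS(X_i)\le nK(0)$. Put $\sigma(\xi)=n^{-1}\sum_lY_le^{\mathrm i\xi\cdot X_l}$. Since $K$ is continuous and integrable and $\hat K\ge0$, Fourier inversion applies and gives

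$$(2\pi)^{-d}\int\hat K(h\xi)|\sigma(\xi)|^2\,d\xi\le\frac{K(0)}{nh^d}\to0 .$$

Moreover, $\hat K(h\xi)\to1$ uniformly on compact sets. Let $\psi$ be a real Schwartz function whose Fourier transform has compact support. By the Cauchy–Schwarz inequality, $\sum_lY_l\psi(X_l)=o(n)$ uniformly on $\{\hat R_E=1\}$. Markov's inequality now yields

$$\Pr\{\hat R_E=1\}\le e^{o(n)}\Big[\int\big(g_+e^\psi+g_-e^{-\psi}\big)\Big]^n .$$

Every bounded measurable function is an almost everywhere limit of a uniformly bounded sequence of such $\psi$. Apply this to $-L/2$ truncated at $\pm M$, and let $M\to\infty$. The integral tends to $\int2\sqrt{g_+g_-}$. ∎

In particular, let the label be a fair coin independent of $X$. Every classifier then has risk exactly $1/2$. Yet, for even $n$, the leave-one-out count reports that all $n$ samples are misclassified with probability $e^{-o(n)}$. The estimate $\hat R_n^0$, computed from the same densities, obeys (10).

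## VI. Examples

*Example 1:* Let the classes be equally probable and Gaussian, with a common covariance and Mahalanobis distance $\Delta>0$. Then $\theta=\tanh(|L|/2)$, and $L(X)$ has density $\varphi(\Delta/2)/\Delta$ at zero, where $\varphi$ is the standard normal density. Under (K2), Corollary 2 applies with $\alpha=1$ and $\kappa=4\varphi(\Delta/2)/\Delta$. Therefore

$$\underline E(\varepsilon)\sim\overline E(\varepsilon)\sim\frac{\Delta^2\varepsilon^3}{12\,\varphi(\Delta/2)^2}.$$

By Corollary 1 and (5), the exponent of $\hat R_n^0$ is at least $(1+o(1))\varepsilon^2/[2R_B(1-R_B)]$. For $\Delta=1$ the two leading terms are about $0.67\varepsilon^3$ and $2.34\varepsilon^2$. The local Bahadur efficiency of error counting is thus zero even in this regular problem.

*Example 2:* Let $d=1$, and let $K$ be the indicator of $[-1/2,1/2]$. Let $X$ be uniform on $[0,1]$, and let $Y$ be independent of $X$ with $\Pr\{Y=-1\}=\beta<1/3$.

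Take $M=\lfloor1/(3h)\rfloor$ consecutive intervals of length $3h$. In each, mark three open subintervals of length $h/10$, one centered at the midpoint and two centered at distance $0.4h$ from it. Consider the event that the samples are divided as equally as possible among the marked subintervals, with label $-1$ in the middle ones and $+1$ in the others. A balanced frequency vector is a most probable one among $e^{o(n)}$ possibilities. So this event has probability at least $(\beta^{1/3}/20)^ne^{-o(n)}$.

On this event the estimated conditional risk tends to $1/3$ in the middle subintervals and to $1/2$ in the others. Hence $\hat R_n^0\to4/9$, and the exponent of $\Pr\{\hat R_n^0\ge2/5\}$ is at most $\frac13\log(1/\beta)+\log20$. On the other hand, (5) gives $I(2/5)\ge\frac25\log(1/\beta)-\log2$, which is larger for small $\beta$.

Thus $\hat R_n^0$ need not be optimal far from $R_B$, although $\tilde R_n$ is.

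## VII. Conclusions

For two classes and Parzen estimates, the suggestion in [1] that averaging converges faster than counting has a precise form in terms of large deviations. When $0<R_B<1/2$, no universally consistent estimate has a better exponent than $\hat R_n^0$ near $R_B$. The integrated estimate $\tilde R_n$ has this property on all of $(0,1/2)$.

Under (K2), the upper-tail exponent of the error count is cubic in the Gaussian example, and it vanishes on an interval when ties have positive probability. Such ties arise in feature selection, one of the applications proposed in [1], whenever the priors are equal and a candidate feature set is uninformative.

The results have three limitations. The $o(n)$ terms depend on the distribution, as they must in (10), since the Bayes risk cannot be estimated at a uniform rate [14]. At a general fixed $\varepsilon$, the exponent of $\hat R_E$ has been bounded but not determined. Finally, the Loftsgaarden–Quesenberry density estimate used in the experiments of [1] has a random bandwidth and is not covered.
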